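\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Frm}{\mathrm{F}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmuhat}{\widehat{\bm{\mu}}}
\newcommand{\Uhat}{\widehat{U}}
\newcommand{\wmin}{w_{\mathsf{min}}}
\newcommand{\Delmu}{\Delta_{\mu}}
\newcommand{\DelV}{\Delta_{V}}

\title{Clustering Mixtures of Discrete Distributions:\\ A Short Proof for Mitra's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

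\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Seif and Chen \cite{seif} on exact clustering of Bernoulli mixtures by Mitra's algorithm \cite{mitra}. One matrix inequality and one pigeonhole count replace their three-step analysis of the estimated centers. The spectral hypothesis keeps its original constant, and the logarithmic factors become explicit. We also show that their density assumption $m\sigma^2\gtrsim1$ can be deleted, and we recover their guarantee for bipartite stochastic block models.
\end{abstract}

\section{Introduction}

A basic problem in clustering is to sort binary vectors according to the product distributions that generated them. The bipartite stochastic block model (B-SBM) is an example, in which each vector lists the neighbors of one left vertex. Mitra's algorithm runs spectral clustering on half of the data, averages each cluster, and labels the other half by the nearest average.

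Most of the work in analyzing it goes into those averages, because the clusters are computed from a low-rank approximation while the averages are taken over the original rows. Seif and Chen \cite{seif} proceed in three steps. A lower bound on the $k$-means cost locates the centers of the low-rank rows. A second lower bound, which uses the first, shows that the clusters are large. Their size then allows a comparison between the low-rank centers and the actual output.

We work with the output from the start. Replace each original row by the average of its cluster. This operation is an orthogonal projection of rank at most $k$, so the resulting matrix can be compared with the mean matrix without knowing anything about the sizes of the clusters. Counting its inaccurate rows then shows at once that the output centers are accurate and that their clusters are large. We never locate the low-rank centers or bound the $k$-means cost from below. The only outside result used for the main theorem is that the truncated SVD is a best low-rank approximation.

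\subsection{Related Work}

The algorithm comes from Mitra's 2008 thesis, whose relevant chapter appeared separately in 2026 \cite{mitra}. His analysis also begins with the low-rank centers, and then tracks the misclassified rows for each pair of classes. Neumann \cite{neumann} used the algorithm to find very small clusters in bipartite graphs. Seif and Chen \cite{seif} gave the shorter analysis described above, under a spectral-norm hypothesis of the kind studied in \cite{kumar,awasthi}.

Our ingredients are known. The passage from spectral to Frobenius norm through a rank bound is McSherry's \cite{mcsherry}. Viewing cluster averaging as a projection is standard in dimension reduction for $k$-means \cite{drineas,boutsidis}. The triangle inequality for a $k$-means solution and the pigeonhole count appear in Lei and Rinaldo \cite[Lemma 5.3]{lei} and Zhou and Amini \cite[Section 3.3]{zhou}, where they are applied to the spectral representation. The simplification here comes from applying the count to the averaged \emph{original} data. Our probabilistic step follows \cite{mitra,seif}: column sums bound the entries of the centers, and an exponential tail bound handles each fresh sample.

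\section{Setup}

\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_{\Frm}$ are the spectral and Frobenius norms, so that $\|\bm X\|_{\Frm}\le\sqrt{\operatorname{rank}\bm X}\,\|\bm X\|$. The symbols $\lesssim,\gtrsim$ suppress constants, and $\widetilde\Omega$ suppresses powers of $\log(mn)$. High probability refers to a failure probability of $O(m^{-C})$, for a fixed large $C$.

\paragraph{(a) General mixtures of discrete distributions:}
The matrix $\bA\in\{0,1\}^{m\times n}$ has independent entries. Its row indices are partitioned into unknown classes $U_1,\dots,U_k$, where $k\ge2$. A row in $U_r$ has distribution $D_r$, with mean $\bmu_r\in[0,\sigma^2]^n$. Put
\[
\Delmu=\min_{r\ne s}\|\bmu_r-\bmu_s\|_2,\qquad N=\wmin m=\min_r|U_r|.
\]
We use Chernoff's bound in the following form. If $\ba$ has independent Bernoulli entries with means at most $\sigma^2$, and $\bv$ is a fixed vector with $\|\bv\|_\infty\le1$, then
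\begin{equation}\label{eq:chernoff}
\Prob\big(\langle\ba-\E[\ba],\bv\rangle\ge t\big)\le\exp\big(\sigma^2\|\bv\|_2^2-t\big).
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so $\E[e^{v_j(a_j-\E[a_j])}]\le e^{\sigma^2v_j^2}$. Multiply over $j$ and apply Markov's inequality.

\paragraph{(b) Special case --- B-SBM:}
Each class $U_r$ comes with a set $V_r\subseteq[n]$ of right vertices. The vector $\bmu_r$ equals $p$ on $V_r$ and $q$ elsewhere, where $p,q\in[0,1/2]$. Thus $\Delmu^2=(p-q)^2\DelV$, with $\DelV=\min_{r\ne s}|V_r\triangle V_s|$. As in \cite{seif}, we take $\sigma^2=2\max\{p(1-p),q(1-q)\}$, which lies between $\max\{p,q\}$ and $1/2$.

\section{Mitra's algorithm}

We use the version of the algorithm analyzed in \cite{seif}.

\medskip
\noindent\underline{Centers:} Truncate the SVD of the input to rank $k$. Find an optimal $k$-means partition $\Uhat_1,\dots,\Uhat_k$ of the rows of the truncation. For each cluster $\Uhat_r$, return the average $\bmuhat_r$ of the corresponding rows of the input.

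\medskip
\noindent\underline{Assignment:} Label each row with the index of its nearest center, taking the least index in a tie.

\medskip
\noindent\underline{The overall algorithm:} Divide the rows of $\bA$ into equal halves $\bA_1,\bA_2$ without looking at their entries. Run Centers on each half, and use its output to run Assignment on the other half. Merge the two labelings by matching each center of $\bA_1$ to the nearest center of $\bA_2$.

\medskip
The clustering is \emph{exact} if the resulting partition is $\{U_1,\dots,U_k\}$.

The choice of the halves is left unspecified in \cite{seif}. The proof there applies the guarantee for Centers to each half, and so takes for granted that the halves inherit the class proportions. We make this convention explicit in a weaker form: a split is \emph{balanced} if each half has at least $N/3$ rows of every class. Remark~\ref{rem:split} covers random splits and shows that the theorem is false without some such convention.

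\section{Main results}

\subsection{The general case}

Fix $\delta\in(0,1)$ and put $L=\log\big((mk+2n)/\delta\big)$. Note that $L\ge1$.

\begin{thm}[General case]\label{thm:general}
Fix a balanced split, and suppose that
\begin{equation}\label{eq:separation}
\Delmu^2\ge\frac{200L\,(m\sigma^2+L)}{\wmin m}.
\end{equation}
Then, outside an event of probability at most $\delta$, the overall algorithm is exact whenever
\begin{equation}\label{eq:spectral}
\|\bA-\E[\bA]\|^2\le\frac{0.01\,\wmin m\Delmu^2}{50k}.
\end{equation}
\end{thm}

This contains \cite[Theorem 1]{seif}, whose hypotheses are \eqref{eq:spectral}, $m\sigma^2\gtrsim1$ and $\Delmu\ge\widetilde\Omega(\sqrt{\sigma^2/\wmin})$. To see this, take $\delta=m^{-C}$, so that $L\lesssim\log(mn)$. When $m\sigma^2\gtrsim1$, the right side of \eqref{eq:separation} is $O(\log^2(mn)\,\sigma^2/\wmin)$.

The next two remarks are proved in Section~\ref{sec:remarks}. The proof of the theorem uses neither.

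\begin{remark}[The split]\label{rem:split}
A uniformly random split is balanced except with probability $2ke^{-N/18}$. The theorem therefore holds for such a split with $\delta+2ke^{-N/18}$ in place of $\delta$. A term of this kind is unavoidable: there are instances satisfying all three hypotheses of \cite{seif} on which a random split causes failure with probability at least $4^{-N}$.
\end{remark}

\begin{remark}[The density assumption]\label{rem:density}
Whether $m\sigma^2\gtrsim1$ can be avoided is left open in \cite[Remark 1]{seif}. It can: Theorem~\ref{thm:general} remains true with \eqref{eq:separation} replaced by $\Delmu\ge20L\sqrt{\sigma^2/\wmin}$. The reason is that, under this separation, \eqref{eq:spectral} itself has probability at most $\delta$ when $m\sigma^2<1$.
\end{remark}

The theorem rests on one lemma for each procedure. The first is deterministic.

\begin{lem}[Centers]\label{lem:centers}
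Suppose that the split is balanced and \eqref{eq:spectral} holds. Then the clusters found in either half can be numbered so that
\[
\|\bmuhat_r-\bmu_r\|_2<\Delmu/4\quad\text{and}\quad|\Uhat_r|\ge N/6,\qquad r\in[k].
\]
\end{lem}

\begin{lem}[Assignment]\label{lem:assignment}
Let $b\ge8\sigma^2$, and let $\bmuhat_1,\dots,\bmuhat_k$ be fixed vectors with
\begin{equation}\label{eq:good}
\|\bmuhat_r-\bmu_r\|_2<\Delmu/4\quad\text{and}\quad\bmuhat_r\in[0,b]^n,\qquad r\in[k].
\end{equation}
If $\ba\sim D_r$ and $s\ne r$, then $\Prob\big(\|\ba-\bmuhat_s\|_2\le\|\ba-\bmuhat_r\|_2\big)\le e^{-\Delmu^2/(32b)}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $b=6(m\sigma^2+L)/N$. Then $b\ge8\sigma^2$ because $N\le m/2$, and $\Delmu^2\ge32bL$ by \eqref{eq:separation}. We discard two events.
\begin{enumerate}
\item[(i)] Some column of $\bA_1$ or $\bA_2$ has sum above $m\sigma^2+L$. Each such sum has mean at most $m\sigma^2/2$. By \eqref{eq:chernoff} with $\bv=\bm 1$ and $t=m\sigma^2/2+L$, this event has probability at most $2ne^{-L}$.
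\item[(ii)] The centers of one half, suitably numbered, satisfy \eqref{eq:good}, yet they mislabel a row of the other half. The halves are independent, so we may condition on the half that supplies the centers. By Lemma~\ref{lem:assignment}, this event has probability at most $mke^{-L}$.
\end{enumerate}
These bounds add up to $\delta$. Suppose that neither event occurs and that \eqref{eq:spectral} holds. An entry of $\bmuhat_r$ is at most a column sum divided by $|\Uhat_r|$, so Lemma~\ref{lem:centers} gives \eqref{eq:good} for both halves. Hence both halves are labeled correctly. Two centers from different halves are less than $\Delmu/2$ apart if they have the same index, and more than $\Delmu/2$ apart otherwise, so the matching is also correct.
\end{proof}

\subsection{Implications for B-SBM}

We recover \cite[Corollary 1]{seif}, without its separate lower bound on $\sigma^2$.

\begin{cor}[Special case: B-SBM]
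In the B-SBM, suppose that
\[
\frac{(p-q)^2}{\sigma^2}\ge20000L\cdot\frac{k(m+n)}{\wmin m\DelV}.
\]
Then the overall algorithm, with a balanced or a uniformly random split, is exact with probability at least $1-3\delta$.
\end{cor}

\begin{proof}
With $\nu=\sigma^2(m+n)$, the hypothesis reads $N\Delmu^2\ge20000Lk\nu$. Since $\Delmu^2\le\sigma^4n$, it forces $N\sigma^2\ge20000L$. In particular $m\sigma^2\ge L$, so the hypothesis implies \eqref{eq:separation}. Also $N\ge18L$, so a random split is balanced except with probability $\delta$.

Matrix Bernstein \cite[Theorem 1.6]{tropp} states that a sum $\bm Z$ of independent centered $m\times n$ matrices of norm at most $1$, with $\|\E[\bm Z\bm Z^\top]\|\le\nu$ and $\|\E[\bm Z^\top\bm Z]\|\le\nu$, satisfies
\[
\Prob(\|\bm Z\|\ge t)\le(m+n)\exp\Big(-\frac{t^2/2}{\nu+t/3}\Big),\qquad t\ge0.
\]
Apply it to $\bm Z=\bA-\E[\bA]$, with one summand for each entry and $t=2\sqrt{L\nu}\le2\nu$. Except with probability $\delta$, we get $\|\bm Z\|^2\le4L\nu\le N\Delmu^2/(5000k)$, which is \eqref{eq:spectral}. Now apply Theorem~\ref{thm:general}.
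\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:centers} (Centers)}

Consider the half $\bA_1$. Let $\bB$ be its rank-$k$ truncation, $\bM=\E[\bA_1]$ and $\varepsilon=\|\bA-\E[\bA]\|$. Let $\bP$ be the matrix that averages over each cluster $\Uhat_r$; it is an orthogonal projection of rank at most $k$. Since $\bM$ has only $k$ distinct rows, it competes both in the rank-$k$ approximation of $\bA_1$ and in the $k$-means problem for $\bB$. Thus
\[
\|\bA_1-\bB\|\le\|\bA_1-\bM\|\le\varepsilon
\qquad\text{and}\qquad
\|\bP\bB-\bB\|_{\Frm}\le\|\bB-\bM\|_{\Frm}.
\]
Write $\bP\bA_1-\bM=\bP(\bA_1-\bB)+(\bP\bB-\bB)+(\bB-\bM)$. The first term has rank at most $k$ and spectral norm at most $\varepsilon$. The last has rank at most $2k$ and spectral norm at most $2\varepsilon$. Hence, by \eqref{eq:spectral},
\[
\|\bP\bA_1-\bM\|_{\Frm}^2\le\big(\sqrt{k}\,\varepsilon+2\cdot\sqrt{2k}\cdot2\varepsilon\big)^2\le50k\varepsilon^2\le0.01N\Delmu^2 .
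\]
So at most $0.16N<N/6$ rows of $\bP\bA_1-\bM$ have length $\Delmu/4$ or more. Every class has at least $N/3$ rows in this half. Therefore each of the $k$ disjoint open balls of radius $\Delmu/4$ around $\bmu_1,\dots,\bmu_k$ contains at least $N/6$ rows of $\bP\bA_1$. But the rows of $\bP\bA_1$ are the output centers, with $\bmuhat_r$ repeated $|\Uhat_r|$ times, and there are at most $k$ centers. Each ball thus contains exactly one center, and its cluster has at least $N/6$ members. \qed

\subsection{Proof of Lemma \ref{lem:assignment} (Assignment)}

Put $\bc=\bmuhat_s-\bmuhat_r$, $d_r=\|\bmuhat_r-\bmu_r\|_2$ and $d_s=\|\bmuhat_s-\bmu_r\|_2$. By \eqref{eq:good}, we have $\|\bc\|_\infty\le b$, $\|\bc\|_2\ge\Delmu/2$ and $d_s\ge3d_r$. If $\|\ba-\bmuhat_s\|_2\le\|\ba-\bmuhat_r\|_2$, then expanding the squares around $\bmu_r$ gives
\[
\langle\ba-\bmu_r,\bc\rangle\ge\frac{d_s^2-d_r^2}{2}\ge\frac{(d_s+d_r)^2}{4}\ge\frac{\|\bc\|_2^2}{4}.
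\]
By \eqref{eq:chernoff} with $\bv=\bc/b$, this has probability at most
\[
\exp\Big(\frac{\sigma^2\|\bc\|_2^2}{b^2}-\frac{\|\bc\|_2^2}{4b}\Big)\le\exp\Big(-\frac{\|\bc\|_2^2}{8b}\Big)\le\exp\Big(-\frac{\Delmu^2}{32b}\Big).
\]
This proves the lemma, and with it Theorem~\ref{thm:general}. \qed

\subsection{Proofs of Remarks \ref{rem:split} and \ref{rem:density}}\label{sec:remarks}

\underline{The split:} Under a uniformly random split, the number $X$ of rows of $U_r$ in the first half is hypergeometric. Hoeffding's inequality for sampling without replacement \cite[Section 6]{hoeffding} gives $\Prob\big(\big|X/|U_r|-1/2\big|\ge t\big)\le2e^{-2t^2|U_r|}$. Take $t=1/6$ and sum over $r$ to obtain the bound $2ke^{-N/18}$.

For the lower bound, let $k=2$, $\sigma=1$, $n=m^2$ and $|U_2|=N\le m/4$. Let $\bmu_1,\bmu_2$ be complementary nonzero $0/1$ vectors. Then $\bA=\E[\bA]$ and $\Delmu=m$, so \eqref{eq:separation} and all three hypotheses of \cite{seif} hold for large $m$. If $U_2$ falls entirely in the first half, every center computed from $\bA_2$ equals $\bmu_1$. All rows of $\bA_1$ then receive the same label, although both classes occur among them. A random split does this with probability $\prod_{i=0}^{N-1}\frac{m/2-i}{m-i}\ge4^{-N}$. \qed

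\medskip
\noindent\underline{The density assumption:} Suppose that $\Delmu^2\ge400L^2\sigma^2/\wmin$. If $m\sigma^2\ge1$, then $m\sigma^2+L\le2Lm\sigma^2$, so \eqref{eq:separation} holds and the theorem applies.

Now let $m\sigma^2<1$, so that $\sigma^2<1/2$. Put $\lambda=\max_r\|\bmu_r\|_1$, and let $\ba$ be a row of $\bA$ from a class attaining this maximum. We have
\[
\Delmu^2\le\|\bmu_1-\bmu_2\|_\infty\|\bmu_1-\bmu_2\|_1\le2\sigma^2\lambda,
\]
and hence $\lambda\ge8L$. Each $1$ in $\ba$ contributes at least $1/4$ to $\|\ba-\E[\ba]\|_2^2$. Thus \eqref{eq:spectral} implies
\[
\|\ba\|_1\le4\|\bA-\E[\bA]\|^2\le\frac{8m\sigma^2\lambda}{5000}\le\frac{\lambda}{2}.
\]
By independence, $\E[e^{-\|\ba\|_1}]\le e^{-(1-1/e)\lambda}$. Markov's inequality now bounds the probability of \eqref{eq:spectral} by $e^{-(1/2-1/e)\lambda}\le e^{-\lambda/8}\le e^{-L}\le\delta$. \qed

\end{document}
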